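# Unbiased Verification of Delayed Evidence: Incentive Error of Order $1/k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal runs a benchmark mechanism on reported characteristics and corrects payoffs after seeing $k$ observations. Hu, Bates and Wainwright bound the gain from misreporting by $O(\sqrt{\log k/k})$ at the parametric rate. We keep their assumptions on the benchmark and the correction, and assume i.i.d. observations that identify the characteristic through a bounded estimating function. We obtain a gain of $O(1/k)$, with expected payoffs under truthful reporting exactly equal to the benchmark. The rate is optimal, and for a scalar characteristic we find the sharp worst-case constant. The gain is zero at finite $k$ if the benchmark satisfies a one-sided smoothness condition and reporting errors can be estimated to first order. For Gaussian evidence and bounded, exactly calibrated corrections, that condition is also necessary.

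## 1 Introduction and Problem Setup

A buyer of data or services often commits to a supplier before the supplier's quality can be measured. Hu, Bates and Wainwright [2026], henceforth HBW, propose to run the known-quality mechanism on reported quality, test the report afterwards, and enlarge the payoff of agents who pass. Their main theorem bounds the gain from misreporting by $O(s_k+\alpha_k)$, where $s_k$ is the resolution of the test and $\alpha_k$ is its level. With $k$ samples and a parametric estimator, their tuning gives $O(\sqrt{\log k/k})$.

We show that incentives can converge much faster than estimates. A lie of size $\delta$ earns at most $L\delta$. Against an unbiased test of constant level, a small lie also costs order $k\delta^2$, which leaves a net gain of order $1/k$. Under HBW's two economic assumptions, and for i.i.d. evidence with a bounded estimating function, we prove the following.

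- A distribution-free correction has incentive error $O(1/k)$ and no expected cost under truthful reporting (Theorem 1). No correction with bounded expected cost has a better worst-case rate, and the leading constant is sharp in dimension one (Theorem 2).
- If reporting errors can be estimated to first order, a one-sided smoothness condition gives exact dominant-strategy incentive compatibility (DSIC) at finite $k$ (Theorem 3). Section A applies this to VCG and Myerson benchmarks.
- If the uplift is capped at $1/(1-\alpha)$, the optimal worst-case error has order $1/(k\alpha\log(1/\alpha))$, for small $\alpha$ down to order $(k\log k)^{-1/2}$ (Theorem 4).

Our evidence assumption is more specific than HBW's. Some such restriction is unavoidable, because their term $s_k$ cannot be improved under their assumptions alone (Remark 1). Section B obtains the $1/k$ rate for unbounded observations with three moments.

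The model and the form of the correction are HBW's; Hu, Wainwright and Bates [2026] treat a related procurement auction. The data-driven VCG transfers of Bergemann et al. [2024] are exact for linear utilities with unbiased estimates, and in general have error at the estimation rate. Ex-post signals and limited penalties are studied by Riordan and Sappington [1988], Mylovanov and Zapechelnyuk [2017], and Ball and Kattwinkel [2025]. Meir et al. [2026] and Ramdas [2026] elicit a mean exactly from noisy evidence, without a second, unverifiable type that gives the agent a stake in an allocation. Liu et al. [2025] obtain Fisher-information rates for moral hazard. Our verifier uses two known tools: the unbiased binomial test [Lehmann and Romano, 2005] and the random conversion of bounded data into coin flips [Schlag, 2008].

**Oracle benchmark.** Fix one of $n$ risk-neutral agents and the reports of the others. All constants are uniform over these choices, which we omit from the notation. The agent's type is $\theta=(p,e)$, where $p$ is never observed and the environmental type $e\in\mathbb R^d$ can be learned later. Its report is $\hat\theta=(\hat p,r)$, and we write $\delta=\|r-e\|$. The benchmark, run on the reports, gives utility $U^*(\hat\theta;\theta)$. It is DSIC and individually rational in $p$ for each fixed environment. The oracle payoff is $V(\theta)=U^*(\theta;\theta)\ge0$.

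**Delayed verification and correction.** A report is *active* if it generates evidence. As in HBW, an inactive report gives nonpositive utility and is left uncorrected. After an active report, the principal can lower the agent's utility as far as $U^-(\hat\theta;\theta)$. Put $\Delta=U^*-U^-$.

**Assumption 1** (Correction strength; HBW). There are $\kappa>0$ and $\overline\Delta<\infty$ such that $V(\theta)-U^-(\hat\theta;\theta)\ge\kappa$ and $0\le\Delta(\hat\theta;\theta)\le\overline\Delta$ for all types and active reports.

A *multiplier* is a possibly randomized function $w\ge0$ of the reports and the evidence. It gives the agent the payoff

$$U^-+w\Delta. \tag{1}$$

HBW use $w=\phi/(1-\alpha)$, with a verification score $\phi\in[0,1]$. We call $w$ *exactly calibrated* if $\mathbb Ew=1$ whenever $r=e$. A truthful agent then expects exactly $V(\theta)$, so individual rationality holds in expectation. A monetary correction then costs the principal nothing on average.

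The *incentive error* $\epsilon(w)$ is the supremum of the expected gain from replacing the truthful report by any other report. The supremum runs over agents, types, opponents' reports and admissible evidence laws. Thus $\epsilon(w)=0$ means DSIC.

## 2 Main Results

### 2.1 An exactly calibrated correction

**Assumption 2** (Identifying evidence). An active report generates i.i.d. observations $X_1,\dots,X_k$. There are a known function $Y(x;r)\in[-1,1]^d$ and constants $\sigma,\delta_0>0$ such that $\mu(r)=\mathbb EY(X_1;r)$ satisfies

$$\mu(e)=0,\qquad \|\mu(r)\|\ge \min\{\delta,\delta_0\}/\sigma .$$

The law of the observations is otherwise unknown, and it may depend on the reports. Three examples are:

- the mean of observations in $[0,1]^d$, with $Y=x-r$;
- a $u$-quantile near which the density is bounded below, with $Y=u-\mathbf 1\{x\le r\}$;
- a Gaussian mean, as in HBW's experiment, with $Y=\operatorname{sign}(x-r)$.

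Split the sample into $d$ blocks of length $b=\lfloor k/d\rfloor$. Replace each observation $X_j$ in block $\ell$ by an independent random sign with conditional mean $Y_\ell(X_j;r)$, and let $S_\ell$ be the sum of these signs. Whatever the law of the data, $S_\ell$ is a sum of $b$ i.i.d. signs with mean $\mu_\ell(r)$.

Write $P_\mu$ for the law of such a sum $S$ when the signs have mean $\mu$. For a threshold $1\le t<\sqrt b$, define

$$w_t=\prod_{\ell=1}^d\frac{\mathbf 1\{|S_\ell|\le t\}}{P_0(|S|\le t)},\qquad K=\frac{b-t^2}{2\sigma^2}. \tag{2}$$

This is a pass-fail correction of HBW's form. If $t^2=b/2$, then $P_0(|S|\le t)\to0.52\ldots$, so $w_t\le2^d$ for large $k$. Replacing $w_t$ by its conditional expectation given the data removes the randomization and preserves all expected payoffs.

### 2.2 Incentive recovery at the optimal rate

**Assumption 3** (Benchmark stability; HBW). There is $L>0$ such that $U^*(\hat\theta;\theta)-V(\theta)\le L\delta$ whenever $\delta\le\delta_0$.

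We may use the same radius $\delta_0$ in Assumptions 2 and 3 by taking the smaller one.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $K\delta_0^2>\log(\overline\Delta/\kappa)$. Then $w_t$ is exactly calibrated, and*

$$\epsilon(w_t)\le\kappa\left[\exp\left(\frac{L^2}{4\kappa^2K}\right)-1\right]. \tag{3}$$

*Every active report with $\delta>L/(\kappa K)$ is strictly worse than the truthful report.*

For $t^2=b/2$, the incentive error is $O(1/k)$, and every active best response has $\delta=O(1/k)$. HBW's bounds on these two quantities are $O(\sqrt{\log k/k})$. For $d=1$ and $t^2=o(k)$, the right side of (3) is

$$(1+o(1))\,\frac{L^2\sigma^2}{2\kappa k}. \tag{4}$$

This last choice lets the largest value of $w_t$ grow with $k$, though arbitrarily slowly.

To show that (4) is optimal, fix $0<\eta\le\min\{1/2,\sigma/4\}$ and consider the following *quota instance*. A single agent has unit value $p\in\{L,3L\}$ and environmental type $e\in[-\eta,\eta]$. It receives the quantity $1/2+r$ and pays $2Lr$, so that

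$$U^*(\hat\theta;\theta)-V(\theta)=(p-2L)(r-e).$$

Every report is active, and the strongest correction is a fine of $\Delta_0=\kappa+2L\eta$. The observations are signs with mean $e/(\sigma-\eta)$. Assumptions 1–3 hold with $\overline\Delta=\Delta_0$ and $Y(x;r)=((\sigma-\eta)x-r)/\sigma$.

**Theorem 2.** *Fix $s\ge0$. In the quota instance, for all large $k$, every multiplier whose mean under truthful reporting is at most $1+s$ satisfies*

$$\epsilon(w)\ge\frac{L^2}{2(1+s)(\kappa+2L\eta)}\left(\frac{k}{(\sigma-2\eta)^2}+\frac8{\eta^2}\right)^{-1}.$$

The multiplier here need not be bounded or come from a test. Taking $s=0$ and $\eta$ small identifies the minimax error. For $d=1$ and $\overline\Delta>\kappa$, the best error of an exactly calibrated correction, in the worst case over instances satisfying Assumptions 1–3, is (4).

**Remark 1** (A resolution bound is not enough). In the quota instance, suppose instead that the evidence is $e$ rounded to the nearest multiple of $s_k$. Passing the reports within $s_k$ of the evidence satisfies HBW's verification assumption with $\alpha_k=0$. The types $(3L,0)$ and $(L,s_k/3)$ generate the same evidence. When we add their gains from imitating each other, the corrections cancel and $2Ls_k/3$ remains. Hence every multiplier has $\epsilon(w)\ge Ls_k/3$.

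**Remark 2** (Other moduli). Suppose $L\delta$ in Assumption 3 is replaced by $L\delta^\gamma$ with $0<\gamma<2$. The proof of Theorem 1 then gives error $O(k^{-\gamma/(2-\gamma)})$, compared with HBW's $O((\log k/k)^{\gamma/2})$.

### 2.3 Exact incentive recovery

In the quota instance, the profitable direction for a lie depends on $p$, and the report need not reveal $p$. When the report does determine the first-order gain, the principal can cancel that gain.

**Condition Q.** There are constants $G,C\ge0$ and vectors $g(\hat\theta)$ with $\|g(\hat\theta)\|\le G$ such that, for all active reports and types with $\delta\le\delta_0$,

$$U^*(\hat\theta;\theta)-V(\theta)\le\Delta(\hat\theta;\theta)\left[g(\hat\theta)\cdot(r-e)+C\delta^2\right].$$

To use this condition we need a known bounded function $Z(x;r)\in\mathbb R^d$ with

$$\|\mathbb EZ(X_1;r)-(e-r)\|\le C_1\delta^2\qquad\text{for }\delta\le\delta_0. \tag{5}$$

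For bounded means, take $Z=x-r$. For $N(e,\sigma_G^2I)$ evidence, take $Z=\sigma_G\sqrt{\pi/2}\,\operatorname{sign}(x-r)$.

**Theorem 3.**

*(a) Suppose that Assumptions 1–3, Condition Q and (5) hold. There are constants $N$ and $K_0$, independent of $C$ and $k$, with the following property. Form $w_t$ and $K$ from $k-N$ observations. If $K\ge C+K_0$, then some exactly calibrated multiplier $w\le2^Nw_t$ has $\epsilon(w)=0$.*

*(b) Suppose that Assumption 1 holds and the observations are i.i.d. $N(e,\sigma_G^2I)$. If, for some $k$, a uniformly bounded, exactly calibrated multiplier has $\epsilon(w)=0$, then Condition Q holds with $C=k/(2\sigma_G^2)$.*

Under Assumptions 1 and 3 with Gaussian evidence, Condition Q therefore characterizes the benchmarks that a bounded, exactly calibrated correction can make DSIC at a finite sample size.

### 2.4 The cost of a small uplift

The multiplier (2) fails a truthful agent with probability bounded away from zero, and compensates with a correspondingly large uplift. A principal may prefer a small uplift $1/(1-\alpha)$. The next result gives the price of that choice.

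**Theorem 4.** *There are positive constants $\alpha_0,C_0,c,c'$, depending only on the instance parameters, such that the following hold whenever $\alpha\le\alpha_0$ and $k\alpha^2\log(1/\alpha)\ge C_0$.*

*(a) Under Assumptions 1–3, some exactly calibrated multiplier with values in $\{0,1/(1-\alpha)\}$ satisfies*

$$\epsilon(w)\le\frac{c'}{k\alpha\log(1/\alpha)}.$$

*(b) In the quota instance, every multiplier with values in $[0,1/(1-\alpha)]$ and truthful mean at least one satisfies*

$$\epsilon(w)\ge\frac{c}{k\alpha\log(1/\alpha)}.$$

At HBW's level $\alpha\asymp\sqrt{\log k/k}$, part (a) gives error $O(k^{-1/2}(\log k)^{-3/2})$. This improves their bound by a factor $\log^2k$ with the same uplift. Part (b) applies to every correction in their class, and shows that the worst-case rate $1/k$ requires an uplift that does not vanish.

## 3 Illustration

HBW simulate a provider with cost $p\in[0,1]$ and observations $X_j\sim N(e,1)$. The benchmark quantity and payment are

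$$\hat q=1-\frac{\hat p+r}2,\qquad P=\frac34-\frac r2-\frac{\hat p^2}4,$$

and the provider's utility is its payment minus $p\hat q$. Their best responses approach the truth gradually. We give a closed-form correction that is exactly truthful. We restrict $e$ and $r$ to $[0,3/4]$, so that there is always a payment to withhold.

Put $\gamma=-(1-\hat p)/(2P)$, let $\bar X$ be the sample mean, and pay

$$T=\sqrt2\,P\exp\left\{\frac{\gamma^2}k-\frac k2\left(\bar X-r-\frac{2\gamma}k\right)^2\right\}.$$

With $x=e-r$, a Gaussian integral gives $\mathbb ET=P\exp(\gamma x-kx^2/4)$. So the correction is exactly calibrated. We claim that it is DSIC for every $k\ge140$, that is, $\mathbb ET\le V+p\hat q$.

Direct calculation gives $V=(1-p)(3-p-2e)/4$, together with the bounds

$$\tfrac18\le P\le\tfrac34,\qquad|\gamma|\le\tfrac43,\qquad V+p\hat q\ge\tfrac18,$$

$$U^*-V=\frac{(1-p)x}2-\frac{(\hat p-p)^2}4\le\frac{(1-\hat p)x}2+\frac{x^2}4 .$$

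If $|x|\ge1/4$, then $\gamma x-kx^2/4\le\frac14(\frac43-\frac{35}4)<-\log6$, so $\mathbb ET\le1/8$.

If $|x|\le1/4$, then $y=\gamma x-2x^2$ satisfies $|y|\le2|x|\le1/2$. Hence $\log(1+y)\ge y-y^2\ge\gamma x-6x^2$, and

$$\mathbb ET\le P(1+y)\le P-\frac{(1-\hat p)x}2-\frac{x^2}4\le P+V-U^*=V+p\hat q.$$

This proves the claim. The realized payment always lies between $0$ and $1.44P$.

## A Exactly Truthful Resource Allocation

We use HBW's allocation model. Allocations $q$ lie in a compact set $\mathcal Q\subset[0,1]^n$ containing zero. Agent $i$ has value $p_iq_i$, with $p_i\in[p_0,p_1]$. The benchmark maximizes

$$F(q,e_1,\dots,e_n)+\sum_j\psi_j(\hat p_j)q_j,$$

where $F$ is continuous in $q$ and $L_F$-Lipschitz in each $e_i$.

For VCG, $\psi_j$ is the identity and Clarke payments are used. For the Myerson [1981] benchmark, values are independent, the virtual values $\psi_j$ are $C^2$ with positive derivative, and the lowest type gets zero utility.

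We assume that the environmental type spaces are compact and convex. The strongest correction is a fine of fixed size $\Delta_0$, which may be taken sufficiently large but does not depend on $k$.

**Proposition 5.** *Suppose that Assumption 2 and (5) hold. For all large $k$:*

*(a) Suppose that $F$ does not depend on $e_i$ when $q_i=0$, and that $\nabla_{e_i}F$ is bounded by $L_F$ and uniformly Lipschitz in $e_i$. Then a bounded, exactly calibrated correction makes VCG DSIC. Only agents with $q_i>0$ need to generate evidence.*

*(b) Suppose that every report generates evidence. For either benchmark, one can change $F$ by $O(1/k)$ uniformly and add nonnegative rebates of size $O(1/k)$, so that a bounded, exactly calibrated correction gives DSIC and individual rationality in expectation. The loss in welfare (VCG) or in the principal's expected payoff (Myerson) is $O(1/k)$.*

Part (b) requires no smoothness of $F$ beyond the Lipschitz condition. Unlike our other results, it modifies the benchmark.

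## B Unbounded Evidence

Assumption 2 does not directly cover the mean of an unbounded law of unknown shape. The rate persists in that case, at an expected cost of the same order. In particular, it holds for the mean of sub-Gaussian observations.

**Proposition 6.** *Suppose that Assumptions 1 and 3 hold and the environmental type space is bounded. Suppose that the observations are i.i.d. with mean $e$ and uniformly bounded third absolute moments. Then, for all large $k$, there is a multiplier bounded independently of $k$, with truthful mean in $[1,1+O(1/k)]$ and incentive error $O(1/k)$.*

## C Proofs

An inactive report gives at most $0\le V(\theta)$, so for upper bounds it suffices to consider active deviations. Write $\Gamma$ for a report's expected payoff minus $V(\theta)$.

### C.1 Proof of Theorem 1

We use two lemmas, proved in Section C.7.

**Lemma 7.** *Under Assumption 1, if an active report has $\mathbb Ew\le m$, then $\Gamma\le m\overline\Delta-\kappa$. If also $m\le1$, then $\Gamma\le m(\kappa+U^*-V)-\kappa$.*

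**Lemma 8.** *For $|\mu|<1$, $\lambda=\operatorname{artanh}\mu$ and any function $f$,*

$$\mathbb E_\mu f(|S|)=(1-\mu^2)^{b/2}\,\mathbb E_0[f(|S|)\cosh(\lambda S)]. \tag{6}$$

*In addition:*

1. *If $1\le t<\sqrt b$, then $P_\mu(|S|\le t)\le P_0(|S|\le t)\exp\{-(b-t^2)\mu^2/2\}$ for all $\mu\in[-1,1]$.*
2. *If $f$ is nondecreasing, then $\mathbb E_\mu f(|S|)$ is nondecreasing in $|\mu|$.*
3. *If $t\ge0$ and $t+2\sqrt b\le b/2$, then $P_0(S>t)\ge\frac34\exp(-4t^2/b-64)$.*

When $r=e$, every $S_\ell$ has law $P_0$, so $\mathbb Ew_t=1$. For any report, independence of the blocks, Lemma 8(1) and Assumption 2 give

$$\mathbb Ew_t\le\exp\{-(b-t^2)\|\mu(r)\|^2/2\}\le\exp\{-K\min(\delta,\delta_0)^2\}. \tag{7}$$

If $\delta>\delta_0$, the right side is less than $\kappa/\overline\Delta$, and Lemma 7 gives $\Gamma<0$. If $\delta\le\delta_0$, Lemma 7 and Assumption 3 give

$$\Gamma\le(\kappa+L\delta)\exp(-K\delta^2)-\kappa\le\kappa\left[\exp(L\delta/\kappa-K\delta^2)-1\right]. \tag{8}$$

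The exponent is at most $L^2/(4\kappa^2K)$, and it is negative when $\delta>L/(\kappa K)$. ∎

### C.2 Proof of Theorem 2

In the quota instance, let $M(\hat\theta,e)$ be the expected multiplier of report $\hat\theta$ in environment $e$. Put $\bar M(e)=\max_pM((p,e),e)$. The following lemma is proved in Section C.7.

**Lemma 9.** *Suppose that $\bar M$ takes values in an interval of length $D>0$, and let $0<\delta\le\eta/2$. There are a point $e$ with $|e|\le\eta-\delta$ and a report $\hat\theta=(\hat p,e)$ with $M(\hat\theta,e)=\bar M(e)$ such that*

$$\epsilon(w)\ge L\delta-\frac{\Delta_0}2\,\mathbb E_e\left[w(\hat\theta,X)(2-\Lambda_+-\Lambda_-)\right]-\frac{4\Delta_0D\delta^2}{\eta^2}.$$

*Here $\Lambda_\pm$ is the likelihood ratio of the sample under $e\pm\delta$ against $e$.*

Put $\sigma_1=\sigma-2\eta$. The likelihood ratios are

$$\Lambda_\pm=\prod_{j=1}^k(1\pm\delta y_j),\qquad y_j=\frac{X_j}{\sigma-\eta+X_je}. \tag{9}$$

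We have $\mathbb E_ey_j=0$, $|y_j|\le1/\sigma_1$ and $\delta<\sigma_1$. For $k\ge2$, on every sample,

$$\Lambda_++\Lambda_-\ge2\sqrt{\Lambda_+\Lambda_-}\ge2(1-\delta^2/\sigma_1^2)^{k/2}\ge2-k\delta^2/\sigma_1^2.$$

Since $w\ge0$ and $0\le\bar M\le1+s$, Lemma 9 with $D=1+s$ yields

$$\epsilon(w)\ge L\delta-\frac{\Delta_0(1+s)}2\left(\frac k{\sigma_1^2}+\frac8{\eta^2}\right)\delta^2.$$

The maximizing $\delta$ is at most $\eta/2$ for large $k$. Substituting it proves the theorem. ∎

### C.3 Proof of Theorem 3

**Part (a).** Choose an integer $N\ge\max\{1,G\sup\|Z\|\}$ and reserve $N$ observations. With $g=g(\hat\theta)$, define

$$w=w_t\prod_{j=1}^N\left(1+\frac{g\cdot Z(X_j;r)}N\right).$$

The factors are bets of the kind used by Waudby-Smith and Ramdas [2024]. Each lies in $[0,2]$ and has mean one when $r=e$. So $w$ is exactly calibrated and $0\le w\le2^Nw_t$.

Set $D=G+L/\kappa$, $K'=K-GC_1$, and

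$$K_0=\max\left\{GC_1+4D^2,\ \delta_0^{-2}\log(2^N\overline\Delta/\kappa)\right\}.$$

Then $K'\ge C+4D^2$.

If $\delta>\delta_0$, then (7) gives $\mathbb Ew\le2^N\exp(-K\delta_0^2)\le\kappa/\overline\Delta$, so $\Gamma\le0$. For $\delta\le\delta_0$, independence, (5) and (7) give

$$\mathbb Ew\le\exp\{g\cdot(e-r)-K'\delta^2\}. \tag{10}$$

*Case 1: $\delta\ge D/K'$.* Then $\mathbb Ew\le\exp(-L\delta/\kappa)$. Lemma 7 gives $\Gamma\le(\kappa+L\delta)\exp(-L\delta/\kappa)-\kappa\le0$.

*Case 2: $\delta<D/K'$.* Put $y=g\cdot(e-r)-C\delta^2$. Since $C\le K'$, we have $|y|\le(G+D)\delta\le2D\delta\le1/2$. Therefore

$$\log(1+y)\ge y-y^2\ge g\cdot(e-r)-(C+4D^2)\delta^2.$$

By (10), $\mathbb Ew\le1+y$. Condition Q says that $U^*-V\le-y\Delta$. Hence $\Gamma=U^*-V+(\mathbb Ew-1)\Delta\le0$.

**Part (b).** Fix an active report. Put $R=\sum_j(X_j-r)/\sigma_G^2$ and $g=\mathbb E_r[wR]$. Then $\|g\|\le(\sup w)\sqrt k/\sigma_G$. By a change of measure, the inequality $\exp(u)\ge1+u$, and $\mathbb E_rw=1$,

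$$\mathbb E_ew=\mathbb E_r\left[w\exp\left\{R\cdot(e-r)-\frac{k\delta^2}{2\sigma_G^2}\right\}\right]\ge1+g\cdot(e-r)-\frac{k\delta^2}{2\sigma_G^2}.$$

DSIC and exact calibration give $U^*-V\le\Delta(1-\mathbb E_ew)$. Combining the two inequalities gives Condition Q. ∎

### C.4 Proof of Theorem 4

Write $\ell_\alpha=\log(1/\alpha)$. The hypothesis implies $k\alpha\ge C_0$. For large $C_0$, it follows that $k$ is large and $\ell_\alpha\le\log k$.

**Part (a).** Let $\alpha_1=1-(1-\alpha)^{1/d}\in[\alpha/d,\alpha]$. Choose an integer $t$ with

$$P_0(|S|>t)\le\alpha_1\le P_0(|S|\ge t).$$

Reject a block if $|S_\ell|>t$, and randomize at $|S_\ell|=t$ so that the null rejection probability is exactly $\alpha_1$. Set $w=1/(1-\alpha)$ if no block is rejected, and $w=0$ otherwise. This multiplier is exactly calibrated.

Hoeffding's inequality gives $t^2\le2b\log(2/\alpha_1)$, so Lemma 8(3) applies. For small $\alpha_0$ it gives $t^2\ge b\ell_\alpha/8\ge4b$.

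Let $\beta(x)$ be a block's rejection probability when its signs have mean $x\ge0$. By Lemma 8(2), $\beta$ is nondecreasing. Put $x=\min\{\delta,\delta_0\}/(\sigma\sqrt d)$. Some coordinate has $|\mu_\ell(r)|\ge x$, so

$$\mathbb Ew\le\frac{1-\beta(x)}{1-\alpha_1}\le1-(\beta(x)-\alpha_1).$$

Assumptions 1 and 3 give $U^*-V\le L'x$, where $L'=\sigma\sqrt d\max\{L,\overline\Delta/\delta_0\}$. By Lemma 7,

$$\Gamma\le L'x-\kappa(\beta(x)-\alpha_1).$$

*Case 1: $x\le b^{-1/2}$.* Rejection requires $|S|\ge t$, so (6) gives

$$\beta(x)\ge\alpha_1(1-bx^2/2)(1+t^2x^2/2)\ge\alpha_1(1+t^2x^2/8).$$

Thus $\Gamma\le2L'^2/(\kappa\alpha_1t^2)=O(1/(k\alpha\ell_\alpha))$.

*Case 2: $b^{-1/2}\le x\le2t/b$.* By monotonicity and the bound in Case 1,

$$\Gamma\le2L't/b-\kappa\alpha_1t^2/(8b).$$

This is nonpositive once $\alpha_1t\ge16L'/\kappa$. That holds for large $C_0$, because $\alpha_1^2t^2\ge\alpha^2b\ell_\alpha/(8d^2)$.

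*Case 3: $x\ge2t/b$.* Hoeffding's inequality gives $1-\beta(x)\le\exp(-t^2/(2b))\le\alpha^{1/16}$. For small $\alpha_0$, we get $\mathbb Ew\le\kappa/\overline\Delta$, so $\Gamma\le0$.

**Part (b).** Take $\alpha_0\le\exp(-2)$. Since $\bar M\in[1,1/(1-\alpha)]$, Lemma 9 applies with $D=2\alpha$. For the report it provides, put $\xi=1-(1-\alpha)w$. Then $\xi\in[0,1]$ and $\mathbb E_e\xi\le\alpha$.

Let $R=\sum_jy_j$, with $y_j$ as in (9). We have $\mathbb E_e\Lambda_\pm=1$ and $\Lambda_\pm\le\exp(\pm\delta R)$. Using $2(\cosh u-1)\le u^2\exp|u|$,

$$\mathbb E_e[w(2-\Lambda_+-\Lambda_-)]=\frac{\mathbb E_e[\xi(\Lambda_++\Lambda_--2)]}{1-\alpha}\le2\delta^2\,\mathbb E_e[\xi R^2\exp(\delta|R|)].$$

By Hölder's inequality with exponent $\ell_\alpha$, the last expectation is at most

$$\alpha^{1-1/\ell_\alpha}\,\|R\|_{4\ell_\alpha}^2\,\|\exp(\delta|R|)\|_{2\ell_\alpha}.$$

The first factor is at most $3\alpha$. Hoeffding's lemma gives $\mathbb E_e\exp(uR)\le\exp(u^2k/(2\sigma_1^2))$. So the second factor is $O(k\ell_\alpha)$, and the third is $O(1)$ provided $\delta^2k\ell_\alpha\le1$.

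Under this proviso, Lemma 9 gives $\epsilon(w)\ge L\delta-C_2k\alpha\ell_\alpha\delta^2$ for a constant $C_2$. Choose $\delta=L/(2C_2k\alpha\ell_\alpha)$. For large $C_0$, this choice satisfies both $\delta^2k\ell_\alpha\le1$ and $\delta\le\eta/2$. It gives $\epsilon(w)\ge L^2/(4C_2k\alpha\ell_\alpha)$. ∎

### C.5 Proof of Proposition 5

We apply Theorem 3(a) with $t^2=b/2$, so that $K$ has order $k$. Fix agent $i$ and the opponents' reports, and let $\hat q$ be the allocation chosen at report $\hat\theta$.

**Part (a).** The Clarke pivot term does not depend on $e_i$. Since $\hat q$ is feasible at the true type,

$$U^*-V\le F(\hat q,r)-F(\hat q,e)\le\nabla F(\hat q,r)\cdot(r-e)+\beta\delta^2/2,$$

where $\beta$ is the Lipschitz constant of the gradient. The first inequality gives Assumption 3 with $L=L_F$. It also gives Assumption 1 when $\Delta_0$ exceeds $L_F$ times the diameter of the type space. The second gives Condition Q with $g=\nabla F(\hat q,r)/\Delta_0$ and $C=\beta/(2\Delta_0)$. Reports with $\hat q_i=0$ have $U^*\le0$ and may be inactive.

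**Part (b).** *Step 1: smoothing.* Extend $F$ to all environmental profiles by projecting each $e_i$ onto its type space. Let $F_h$ be its convolution with a Gaussian of standard deviation $h$ in every environmental coordinate. Then $|F_h-F|\le nL_Fh\sqrt d$. In $e_i$, the function $F_h$ is $L_F$-Lipschitz and has Hessian norm at most $\beta=L_F/h$.

Run the benchmark with $F_h$, and let $V$ be its truthful utility. Define

$$H(v,e)=\max_{q\in\mathcal Q}\Big\{F_h(q,e)+vq_i+\sum_{j\ne i}\psi_j(\hat p_j)q_j\Big\}.$$

The function $H$ is $L_F$-Lipschitz in $e$, and $\bar H=H+\beta\|e\|^2/2$ is jointly convex in $(v,e)$.

*Step 2: a convex decomposition.* We find a function $J(e)$, and a constant $A$ independent of $h$, with two properties:

- $J$ and $V+J$ are $AL_F$-Lipschitz in $e$;
- $W=V+J+A\beta\|e\|^2/2$ is jointly convex in $(p,e)$.

For VCG, let $J$ be the Clarke pivot term and take $A=1$. Then $V+J=H$, and both properties hold.

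For Myerson, write $\psi=\psi_i$ and $a=1/\psi'$. The payment identity gives $V(p,e)=\int_{p_0}^pH_v(\psi(z),e)\,dz$. Set

$$J(e)=a(p_0)H(\psi(p_0),e)+\int_{p_0}^{p_1}(a')_+H(\psi(z),e)\,dz,\qquad A=a(p_0)+\int_{p_0}^{p_1}(a')_+\,dz.$$

Integration by parts, as in HBW's stability proof, gives

$$V+J=a(p)H(\psi(p),e)+\int_{p_0}^p(a')_-H(\psi(z),e)\,dz+\int_p^{p_1}(a')_+H(\psi(z),e)\,dz. \tag{11}$$

The weights in (11) are nonnegative and total $A$. This proves the Lipschitz bounds. It also shows that $W$ is the right side of (11) with $\bar H$ in place of $H$.

If $\bar H$ is smooth, differentiation gives

$$W_{pp}=\bar H_{vv}/a,\qquad W_{pe}=\bar H_{ve},\qquad W_{ee}\succeq a\bar H_{ee},$$

with the right sides evaluated at $(\psi(p),e)$. So the Hessian form of $W$ at $(x,y)$ is at least that of $\bar H$ at $(x/\sqrt a,\sqrt a\,y)$, which is nonnegative. For general convex $\bar H$, mollify and pass to the limit in (11). Thus $W$ is convex.

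*Step 3: rebates.* Let $J_h$ be the Gaussian smoothing of $J$ at scale $h$. Pay the rebate

$$s(r)=J(r)-J_h(r)+AL_Fh\sqrt d\ \in\ [0,\,2AL_Fh\sqrt d\,].$$

The rebate does not depend on $\hat p$, so the benchmark remains DSIC and individually rational in $p$. Its truthful utility $V^s=V+s$ is $2AL_F$-Lipschitz in $e$. This gives Assumption 3, and Assumption 1 for a large enough fixed $\Delta_0$. Since the Hessian of $J_h$ has norm at most $A\beta$, the function $V^s+A\beta\|e\|^2$ is jointly convex.

*Step 4: Condition Q.* Define $f(e)=\min_p\{V^s(p,e)-\hat q_ip\}$. Partial minimization preserves convexity, so $f+A\beta\|e\|^2$ is convex on $\mathbb R^d$. Also, $f$ is $2AL_F$-Lipschitz. Hence some $g_0$ with $\|g_0\|\le2AL_F$ satisfies

$$f(e)\ge f(r)+g_0\cdot(e-r)-A\beta\delta^2\qquad\text{for all }e.$$

By DSIC in $p$, the minimum defining $f(r)$ is attained at $\hat p$. The utility of report $\hat\theta$, rebate included, is therefore $f(r)+\hat q_ip$. Its excess over $V^s(p,e)$ is at most

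$$f(r)-f(e)\le g_0\cdot(r-e)+A\beta\delta^2.$$

This is Condition Q with $G=2AL_F/\Delta_0$ and $C=AL_F/(h\Delta_0)$.

Take $h=c/k$ with $c$ a large constant. Then $K\ge C+K_0$ for large $k$, and Theorem 3(a) applies. Optimizing with $F_h$ in place of $F$ loses at most $2\sup|F_h-F|=O(1/k)$. The rebates total $O(1/k)$, and the correction has mean zero under truthful reporting. ∎

### C.6 Proof of Proposition 6

We use complex products of the kind in McLeish [1974]. Split the sample into $J$ blocks of length $b=\lfloor k/(dJ)\rfloor$ for each coordinate, where $J$ is a constant chosen below.

Consider a block for coordinate $\ell$, and put $\delta_\ell=e_\ell-r_\ell$. Choose $\tau\ge1$ with $\mathbb E|X_{j\ell}-r_\ell|^3\le\tau$ for all types and reports. Let $y_j$ be $X_{j\ell}-r_\ell$ clipped to $[-\sqrt b,\sqrt b]$, and put $\nu=\mathbb Ey_j$. Then

$$|\nu|\le\tau,\qquad|\nu-\delta_\ell|\le\tau/b,\qquad\mathbb Ey_j^2\le\tau,\qquad\mathbb Ey_j^4\le\tau\sqrt b.$$

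Define

$$Q=\frac1b\sum_jy_j^2,\qquad R=\int_0^1\operatorname{Re}\prod_j\left(1+\frac{\mathrm i\,z\,y_j}{\sqrt b}\right)dz .$$

We have $|R|\le\exp(Q/2)$. With $A=\tau+4$ and $c=1/(1+\exp(A/2))$, the block multiplier

$$w_{\rm block}=1-c+cR\,\mathbf 1\{Q\le A\}$$

lies in $[0,2]$.

*Step 1: the truncation is negligible.* Let $\lambda=(\log b)/4$. For $0\le x\le\lambda$ we have $\exp(x)\le1+x+x^2\exp(\lambda)/2$. Applying this to $x=\lambda y_j^2/b$ gives, for large $b$,

$$\mathbb E\exp(\lambda Q)\le\exp\left\{\lambda\tau+\frac{\lambda^2\exp(\lambda)\,\tau}{2\sqrt b}\right\}\le2\exp(\lambda\tau).$$

Consequently,

$$\mathbb E[|R|\mathbf 1\{Q>A\}]\le2\exp\{\lambda\tau-(\lambda-\tfrac12)A\}=O(1/b).$$

*Step 2: the mean of $R$.* By independence, $\mathbb ER=f_b(u)$ with $u=\sqrt b\,\nu$, where

$$f_b(u)=\int_0^1\operatorname{Re}(1+\mathrm izu/b)^b\,dz=\frac{b\operatorname{Im}(1+\mathrm iu/b)^{b+1}}{(b+1)u}.$$

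Since $|\nu|\le\tau$, we have $|f_b(u)|\le\exp(\tau^2)/|u|$. This is at most $1/2$ when $|u|\ge2\exp(\tau^2)$.

The $f_b$ are even polynomials with $f_b(0)=1$, and they converge locally uniformly on $\mathbb C$ to $\sin u/u$. Hence $(1-f_b(u))/u^2$ converges uniformly on bounded real intervals to a positive continuous function. For large $b$, it follows that

$$c_1\min\{u^2,1\}\le1-f_b(u)\le c_2u^2$$

for positive constants $c_1,c_2$ and all $|u|\le\tau\sqrt b$.

*Step 3: combining blocks.* Steps 1 and 2, together with $|\nu-\delta_\ell|\le\tau/b$, give a constant $c_3>0$ such that

$$\mathbb Ew_{\rm block}\le\exp\{-c_3\min(b\delta_\ell^2,1)+O(1/b)\}.$$

They also give $\mathbb Ew_{\rm block}=1+O(1/b)$ when $r=e$.

Choose $J$ with $\exp(-Jc_3)\le\kappa/\overline\Delta$. Let $w$ be the product of all block multipliers, times $1+C/b$ for a large constant $C$. Then $w$ is bounded, its truthful mean lies in $[1,1+O(1/k)]$, and

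$$\mathbb Ew\le\exp\{-Jc_3\min(b\delta^2,1)\}+O(1/k).$$

If $b\delta^2\ge1$, Lemma 7 gives $\Gamma\le O(1/k)$. Otherwise $\delta\le\delta_0$ for large $k$. The calculation (8) with $K=Jc_3b$ then gives $\Gamma\le O(1/k)$, since the additive error in $\mathbb Ew$ contributes only $O(\overline\Delta/k)$. Truthful reporting gives at least $V(\theta)$, so $\epsilon(w)=O(1/k)$. ∎

### C.7 Proofs of the lemmas

**Lemma 7.** Since $\Delta\ge0$,

$$\Gamma\le U^--V+m\Delta=(1-m)(U^--V)+m(U^*-V).$$

Applying Assumption 1 to the first expression gives the first claim. Applying it to the second expression, when $m\le1$, gives the second claim. ∎

**Lemma 8.** The likelihood ratio of $P_\mu$ against $P_0$ is $\exp(\lambda S)/\cosh^b\lambda$, and $\cosh^{-2}\lambda=1-\mu^2$. Symmetry of $P_0$ gives (6). The cases $|\mu|=1$ in (1) and (2) follow by continuity.

For (1), the function $x^{-2}\log\cosh x$ is decreasing on $(0,\infty)$. So $\cosh(\lambda S)\le\cosh(\lambda t)\le(\cosh\lambda)^{t^2}$ on the event $|S|\le t$. By (6), the ratio of the two probabilities is at most

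$$(1-\mu^2)^{(b-t^2)/2}\le\exp\{-(b-t^2)\mu^2/2\}.$$

For (2), the ratio $\cosh(\lambda's)/\cosh(\lambda s)$ increases in $s\ge0$ when $\lambda'>\lambda\ge0$. So the law of $|S|$ has a monotone likelihood ratio in $|\mu|$.

For (3), take $\mu=(t+2\sqrt b)/b\le1/2$, so that $\lambda\le2\mu$. By Chebyshev's inequality, the event $t<S<t+4\sqrt b$ has $P_\mu$-probability at least $3/4$. On this event the likelihood ratio is at most

$$\exp\{2(t+4\sqrt b)^2/b\}\le\exp(4t^2/b+64).$$

Changing measure gives the claim. ∎

**Lemma 9.** Maximize $\bar M(e)-4De^2/\eta^2$ over the grid $\delta\mathbb Z\cap[-\eta,\eta]$. The two endpoints of the grid have $|e|>\eta/2$, so both give a smaller value than $e=0$. A maximizer $e$ is therefore interior, and comparing it with its two neighbors gives

$$\bar M(e+\delta)+\bar M(e-\delta)\le2\bar M(e)+8D\delta^2/\eta^2. \tag{12}$$

Let $\hat\theta=(\hat p,e)$ attain $\bar M(e)$. Each of the types $(L,e+\delta)$ and $(3L,e-\delta)$ gains $L\delta$ in benchmark utility by reporting $\hat\theta$. Their truthful expected multipliers are at most $\bar M(e+\delta)$ and $\bar M(e-\delta)$. Adding their incentive constraints gives

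$$2\epsilon(w)\ge2L\delta+\Delta_0\left[M(\hat\theta,e+\delta)+M(\hat\theta,e-\delta)-\bar M(e+\delta)-\bar M(e-\delta)\right].$$

Substituting (12), $\bar M(e)=\mathbb E_ew$ and $M(\hat\theta,e\pm\delta)=\mathbb E_e[w\Lambda_\pm]$ proves the lemma. ∎
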